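# Tight Running-Time Bounds for Exact Plaid Model Fitting under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to write an integer matrix of encoding length $L$ exactly as a sum of $K$ plaid layers with real parameters. Tan, Chua, Zhang and Zhu showed that this is NP-hard for non-negative constant layers. We treat all four forms of layer in the plaid model. (1) For additive layers, which have both row and column effects, the problem is solvable in time $2^{O(K^3)}L^{O(1)}$. Under the Exponential Time Hypothesis (ETH), it is not solvable in time $2^{o(K^3)}L^{O(1)}$, even with the entries written in unary. (2) If $K$ additive layers suffice, then an exact fit with $2K$ layers can be found in time $2^{O(K^2)}L^{O(1)}$. (3) For each of the three simpler forms, the problem is solvable in time $2^{O(K^2)}L^{O(1)}$. Under ETH, it is not solvable in time $2^{o(K^2)}L^{O(1)}$. For constant layers, this lower bound holds for matrices with one row.

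**Key Words.** Plaid model, Biclustering, Exponential Time Hypothesis, Fixed-parameter algorithm, Lower bound, Generating set.

## 1. Introduction

The plaid model of Lazzeroni and Owen [7] describes a gene-expression matrix as a sum of a few overlapping layers. Each layer represents a biological process that involves some of the genes under some of the conditions. Within a layer, the expression level may be constant, may depend on the gene, may depend on the condition, or may be the sum of a gene effect and a condition effect. We call the last form *additive*.

In [9] Tan et al. listed these four forms and proved that exact fitting is NP-complete for non-negative constant layers. Their reduction uses $K=3n$ layers for an $n$-element instance of PARTITION, so it cannot give more than a single-exponential lower bound in $K$. Since the number of layers is usually much smaller than the matrix, it is natural to ask how far this bound can be raised. Here, we determine the order of the exponent for every form, assuming the Exponential Time Hypothesis (ETH). It is $K^2$ for the first three forms and $K^3$ for the additive form.

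Algorithms with quadratic exponents are known for several related problems. Chandran et al. [2] gave one for partitioning a bipartite graph into $K$ bicliques, by guessing a basis of the membership vectors. Cooley et al. [4] extended the method to weighted clique decompositions of co-expression networks. They guess membership vectors on demand and recover the weights by linear programming. Our algorithms for the three simpler forms are routine adaptations of basis guessing, and the new result for these forms is the lower bound. It also applies to finding $K$ numbers whose subset sums contain a given set, which Collins et al. [3] proved NP-hard. As a consequence, the quadratic exponent in the flow decomposition algorithm of Kloster et al. [6] is optimal under ETH.

Our main result concerns additive layers. A matrix with one such layer can already have arbitrarily many distinct rows and columns. We nevertheless obtain a fixed-parameter algorithm by combining the on-demand guessing of [4] with a linear system in $O(K^2)$ essential unknowns. We then show that its cubic exponent is necessary under ETH. The reason is that effects can be traded between overlapping layers. This leaves about $K^2$ hidden numbers, and a suitable matrix forces each of them to store about $K$ bits of a satisfying assignment. To our knowledge, no fixed-parameter algorithm was known for the additive form, and no lower bound beyond single-exponential in $K$ was known for any of the four forms.

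Storing the variables of a formula in a square array is a known way to obtain quadratic exponents; see, for example, Bergougnoux et al. [1]. The main task in our reductions is to force an arbitrary plaid model to behave like the intended array.

## 2. The Plaid Fitting Problems

**2.1. Definitions.** Let $A=(a_{ij})$ be an integer matrix with gene (row) set $X$ and condition (column) set $Y$. We write $A_i$ for row $i$, $A^j$ for column $j$, and $L$ for the length of the encoding of $A$. The encoding is binary unless stated otherwise. Put $[n]=\{1,\dots,n\}$.

A *layer* on $I\subseteq X$ and $J\subseteq Y$ is a matrix that is zero outside $I\times J$ and whose entries on $I\times J$ have one of the following forms:

$$
\begin{array}{ll}
c & \text{(constant)},\\
c+\alpha_i & \text{(row-effect)},\\
c+\beta_j & \text{(column-effect)},\\
c+\alpha_i+\beta_j & \text{(additive)}.
\end{array}
$$

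The parameters are real, and zero layers are allowed. The usual requirement that the effects sum to zero is only a normalization, since their means can be moved into $c$. We omit it and, in the last three forms, absorb $c$ into an effect.

**Additive Plaid Fitting**

*Instance:* An integer matrix $A$ and a positive integer $K$.

*Question:* Is $A$ a sum of $K$ additive layers?

Constant, Row-Effect and Column-Effect Plaid Fitting are defined in the same way. Requiring $c\ge0$ in the constant form gives Non-Negative Constant Plaid Fitting, which is the problem of [9]. Allowing a mixture of the four forms gives the additive problem again.

**2.2. Two Tools.** ETH asserts that, for some $\delta>0$, no deterministic algorithm solves 3-SAT on $n$ variables in time $O(2^{\delta n})$. Define the *size* of a formula as its number of variables plus its number of clauses. By the sparsification lemma [5], ETH implies that 3-SAT on formulas of size $N$ cannot be solved in time $2^{o(N)}$.

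A CNF formula is *tripartite* if its variables are divided into three parts and each clause contains at most one literal from each part.

**LEMMA 2.1.** *Satisfiability of tripartite formulas is NP-hard. Under ETH, it cannot be decided in time $2^{o(N)}$ for formulas of size $N$.*

PROOF. Given a 3-CNF formula, replace each variable $x$ by copies $x_1,x_2,x_3$, with $x_p$ in part $p$. Use the $p$th copy in the $p$th literal of each clause. Add the clauses $\neg x_1\vee x_2$, $\neg x_2\vee x_3$ and $\neg x_3\vee x_1$, which make the copies equal. Satisfiability is preserved and the size grows by a constant factor. □

The second tool is the familiar device of packing several integers into the digits of one.

**LEMMA 2.2.** *Let $V$ be a real vector space spanned by at most $D$ vectors with entries in $\{0,1\}$. Let $a^{(0)},\dots,a^{(m)}$ be integer vectors with entries of absolute value at most $C$, and let $B>(D+1)!\,C$ be an integer. If $\sum_t B^ta^{(t)}\in V$, then $a^{(t)}\in V$ for every $t$.*

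PROOF. Let the $r\le D$ columns of a 0–1 matrix $Z$ form a basis of $V$. A vector $a$ is in $V$ if and only if every minor of order $r+1$ of $(Z\mid a)$ vanishes. Such a minor $\Delta(a)$ is linear in $a$, so $\sum_tB^t\Delta(a^{(t)})=0$. Each $\Delta(a^{(t)})$ is an integer of absolute value less than $B$. The first non-zero one would have to be divisible by $B$. Hence they all vanish. □

## 3. The Additive Plaid Fitting Problem

**3.1. A Geometric Formulation.** A *frame* of size $K$ is a list of pairs $(\chi_k,b_k)$, $k\in[K]$, where $\chi_k\in\{0,1\}^Y$ and $b_k\in\mathbb R^Y$ vanishes wherever $\chi_k$ does. These record the condition set and the column effects of layer $k$. For $S\subseteq[K]$, define the flat (affine subspace)

$$
\Phi(S)=\sum_{k\in S}b_k+\operatorname{span}\{\chi_k:k\in S\}.
$$

It consists of the rows that can be produced by a gene belonging to exactly the layers in $S$. Therefore, $A$ is a sum of $K$ additive layers if and only if there is a frame of size $K$ such that every row of $A$ lies in some $\Phi(S)$. We say that a frame *covers* a flat $F$ if $F\subseteq\Phi(S)$ for a single set $S$.

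**3.2. The Cubic Lower Bound**

**THEOREM 3.1.** *Additive Plaid Fitting is NP-complete. Under ETH, it cannot be solved in time $2^{o(K^3)}L^{O(1)}$. This lower bound holds for matrices with fewer than $2K$ columns, in each of the following two settings:*

(i) *$L$ is bounded by a fixed polynomial in $K$;*

(ii) *the entries are written in unary.*

The reduction passes through the following problem. A *transversal* of a family of disjoint sets consists of one element from each set in the family and no other elements.

**Zero-Sum Completion**

*Instance:* A finite set $Q$ partitioned into classes; a $Q\times Q$ matrix $M$ with zero diagonal, whose other entries are integers or blanks, with the blanks placed symmetrically; and a list of *tests*, each of which is a set of classes.

*Question:* Can the blanks be filled with real numbers, not necessarily symmetrically, so that every test has a transversal $T$ satisfying

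$$
\sum_{q\in T}M(q,r)=0\qquad\text{for all }r\in T\,? \tag{1}
$$

We encode a formula as an instance of this problem, the instance as a list of flats, and the flats as a matrix.

**LEMMA 3.1.** *Let $w\ge2$. A tripartite formula of size at most $w^3$ can be transformed in time $w^{O(1)}$ into an equivalent instance of Zero-Sum Completion with $|Q|=24w+4$, at most $w^3$ tests, and entries of absolute value at most $2^w$.*

PROOF. After adding unused variables, name the variables of part $p$ as $x(p,l,m,s)$, where $l,m,s\in[w]$. For $p\in[3]$ and $l,m,s\in[w]$, create the following classes:

- the singletons $\{W_{pl}\}$ and $\{R_{pm}\}$;
- the pairs $H_{ps}^{\sigma}=\{H_{ps}^{\sigma}(0),H_{ps}^{\sigma}(1)\}$, for $\sigma\in\{+,-,\circ\}$.

Add one singleton $\{\Gamma\}$ and one triple $Z=\{Z_1,Z_2,Z_3\}$. There are $24w+4$ elements in all.

The entries $M(W_{pl},R_{pm})$ and $M(R_{pm},W_{pl})$ are blank. Set

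$$
\begin{aligned}
M(H_{ps}^{\sigma}(b),R_{pm})&=-b\,2^{s-1},\\
M(H_{ps}^{+}(1),\Gamma)=M(H_{ps}^{-}(0),\Gamma)&=1,\\
M(Z_t,\Gamma)&=-t,
\end{aligned}
$$

and let all other entries be zero.

There is one test for each clause. It contains $\{\Gamma\}$ and $Z$. For each literal of the clause, with variable $x(p,l,m,s)$ and sign $\sigma\in\{+,-\}$, it also contains $\{W_{pl}\}$, $\{R_{pm}\}$, $H_{ps}^{\sigma}$, and the classes $H_{ps'}^{\circ}$ for all $s'\ne s$.

A transversal of this test chooses an element $Z_t$ and, for the literal from part $p$, bits $b_{p1},\dots,b_{pw}$. Different literals come from different parts. Hence (1) for $r=R_{pm}$ reads

$$
M(W_{pl},R_{pm})=\sum_{s'=1}^{w}b_{ps'}2^{s'-1}. \tag{2}
$$

For $r=\Gamma$, it says that exactly $t$ literals are true when each variable $x(p,l,m,s)$ of the clause receives the value $b_{ps}$.

Given a satisfying assignment, put $M(W_{pl},R_{pm})=\sum_sx(p,l,m,s)2^{s-1}$ and $M(R_{pm},W_{pl})=0$. In each test, choose the bits according to (2), and let $t\in[3]$ be the number of true literals. Then (1) holds for $\Gamma$ and for the elements $R_{pm}$. All other columns of $M$ are zero.

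Conversely, take a valid completion. If $M(W_{pl},R_{pm})$ is an integer in $[0,2^w)$, let $x(p,l,m,s)$ be its binary digit of weight $2^{s-1}$. Assign the other variables arbitrarily. By (2), the bits chosen in every test agree with this assignment. Since $t\ge1$, every clause is satisfied. □

The next lemma is the central step. Its flats force the layers to correspond to the elements of $Q$, while leaving the blank entries free.

**LEMMA 3.2.** *Given an instance of Zero-Sum Completion, put $K=|Q|+1$. One can construct in polynomial time a list of flats in $\mathbb R^Y$, where $|Y|<2K$, such that the instance has a solution if and only if some frame of size $K$ covers all the flats. Each flat is given by a base point, whose entries are $0$, $1$ or given entries of $M$, and at most $K$ direction vectors with entries in $\{0,1\}$.*

PROOF. Let $\mathcal C$ be the set of classes, and let $Y$ be the disjoint union of $\{*\}$, $Q$ and $\mathcal C$. For $a\in\mathbb R^Y$, define

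$$
\lambda_r(a)=a_r-a_*\quad(r\in Q),\qquad \mu(a)=(a_c-a_*)_{c\in\mathcal C}.
$$

These $|Y|-1$ linear functionals are independent. Their common kernel is spanned by the all-ones vector $\mathbf 1$.

Let $f_q\in\mathbb R^{\mathcal C}$ be the unit vector of the class containing $q$, and put $f(T)=\sum_{q\in T}f_q$. Thus $T$ is a transversal of a test $U$ exactly when $f(T)$ equals the indicator vector $1_U$. The list consists of

$$
\begin{aligned}
F_\emptyset&=\{\mu=0\},\\
F_q&=\{\mu=f_q,\ \lambda_q=0\},\\
F_{qr}&=\{\mu=f_q+f_r,\ \lambda_r=M(q,r),\ \lambda_q=M(r,q)\},\\
G_U&=\{\mu=1_U,\ \lambda_r=0\text{ for all }r\in Q\}.
\end{aligned}
$$

Here $F_q$ is included for every $q\in Q$, $F_{qr}$ for every pair $q\ne r$ whose entries are not blank, and $G_U$ for every test $U$. The direction space of each flat is spanned by $\mathbf 1$ and the unit vectors $e_r$ for which $\lambda_r$ is unconstrained. Setting $a_*$ and the unconstrained coordinates to zero gives the required base point.

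Suppose that $M$ has a valid completion, also denoted by $M$. Let $\gamma_q\in\mathbb R^Y$ have entry $0$ at $*$, entry $M(q,r)$ at $r\in Q$, and restriction $f_q$ to $\mathcal C$. Define a frame indexed by $\{0\}\cup Q$ by

$$
\chi_0=\mathbf 1,\quad b_0=\sum_{q\in Q}\gamma_q,\qquad
\chi_q=\mathbf 1-e_q,\quad b_q=-\gamma_q.
$$

The support condition holds because $M(q,q)=0$. For $T\subseteq Q$,

$$
\Phi\bigl(\{0\}\cup(Q\setminus T)\bigr)
=\Bigl\{\mu=f(T),\ \ \lambda_r=\sum_{q\in T}M(q,r)\text{ for all }r\in T\Bigr\}.
$$

The choices $T=\emptyset$, $\{q\}$ and $\{q,r\}$ give $F_\emptyset$, $F_q$ and $F_{qr}$. A transversal of $U$ satisfying (1) gives a flat containing $G_U$.

Conversely, let $(\chi_k,b_k)_{k\in[K]}$ be any frame that covers the list. Write $\Psi(T)=\Phi([K]\setminus T)$ for the flat obtained by leaving out the layers in $T$.

**FACT.** *The layers can be indexed by $\{0\}\cup Q$ so that the $\chi_k$ form a basis of $\ker\mu$, $\chi_0=\mathbf 1$, and $\lambda_q(\chi_k)=0$ whenever $k\ne q$. Moreover, $\mu=f(T)$ on $\Psi(T)$ for every $T\subseteq Q$.*

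PROOF. The flat $F_\emptyset=\ker\mu$ has dimension $K$, whereas $\dim\Phi(S)\le|S|$. Hence $F_\emptyset=\Psi(\emptyset)$, the $\chi_k$ form a basis of $\ker\mu$, and $\mu(\sum_kb_k)=0$. It follows that $\mu$ has the constant value $-\sum_{k\in T}\mu(b_k)$ on $\Psi(T)$.

The flat $F_q$ has dimension $K-1$ and is disjoint from $\Psi(\emptyset)$. It therefore equals $\Psi(\{k\})$ for some $k$. The flats $F_q$ have distinct direction spaces, so they give distinct indices. Rename the index belonging to $F_q$ as $q$, and the one remaining index as $0$.

The equality $F_q=\Psi(\{q\})$ gives $-\mu(b_q)=f_q$, and $\lambda_q(\chi_k)=0$ for $k\ne q$. Finally, the non-zero 0–1 vector $\chi_0$ is annihilated by $\mu$ and by every $\lambda_q$. Hence it is $\mathbf 1$. □

Define $M'(q,r)=-\lambda_r(b_q)$ for distinct $q,r\in Q$, and $M'(r,r)=0$. Let $r\in T\subseteq Q$. By the fact, $\lambda_r$ has the constant value $\sum_{k\notin T}\lambda_r(b_k)$ on $\Psi(T)$. For $T=\{r\}$ this value is zero, since $\Psi(\{r\})=F_r$. Subtracting gives

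$$
\lambda_r=\sum_{q\in T}M'(q,r)\quad\text{on }\Psi(T). \tag{3}
$$

Suppose $F_{qr}\subseteq\Psi(T)$. The direction space of $F_{qr}$ contains $\chi_k$ for every $k\notin\{q,r\}$. Since the $\chi_k$ are independent, $T\subseteq\{q,r\}$. Comparing the values of $\mu$ gives $T=\{q,r\}$. By (3), $M'$ agrees with all the given entries of $M$.

Suppose $G_U\subseteq\Psi(T)$. The line $G_U$ has direction $\chi_0$, so $0\notin T$. Then $f(T)=1_U$, and $T$ is a transversal of $U$. All the $\lambda_r$ vanish on $G_U$, so (3) gives (1) for $M'$. Thus $M'$ is a valid completion. □

**LEMMA 3.3.** *Let $F_h=p_h+\operatorname{span}\{d_{h1},\dots,d_{hK}\}$, $h\in[\nu]$, be flats in $\mathbb R^Y$. Suppose the $p_h$ and $d_{ht}$ are integer vectors, possibly zero, with entries of absolute value at most $C$, where $C\ge1$. There is an integer matrix $A$ with column set $Y$ that is a sum of $K$ additive layers if and only if some frame of size $K$ covers all the $F_h$. It can be constructed in either of two ways:*

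(i) *in time polynomial in $\nu$, $K$, $|Y|$ and $\log C$;*

(ii) *with $\nu(K2^K+1)$ rows and entries of absolute value at most $C\,2^{O(K^2)}$, in time polynomial in the input and output lengths.*

PROOF. In both constructions, every row of $A$ lies in one of the $F_h$. Hence a covering frame gives an exact fit. We prove the converse for each construction.

(i) Create $K|Y|+1$ rows for each flat, and let $h(i)$ be the index of the flat belonging to row $i$. Number the pairs $(i,t)\in X\times[K]$ by distinct integers $e(i,t)\in[K|X|]$. Put $D=K(|X|+|Y|)$, $B=(D+1)!\,C+1$ and

$$
A_i=p_{h(i)}+\sum_{t=1}^KB^{e(i,t)}d_{h(i),t}.
$$

Suppose $A$ is a sum of $K$ additive layers. Fix their vectors $\chi_k$ and, for each row $i$, the set $S_i$ of layers containing it. Put $V_i=\operatorname{span}\{\chi_k:k\in S_i\}$.

Varying the row and column effects gives a linear space $\mathcal V$ of matrices that contains $A$. It is spanned by at most $D$ matrices with entries in $\{0,1\}$, one for each effect. By Lemma 2.2, $\mathcal V$ contains the matrix $P$ with rows $p_{h(i)}$. It also contains each matrix $E_{it}$ that has $d_{h(i),t}$ in row $i$ and zeros elsewhere.

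The tuples $b=(b_k)$ with $b_k$ supported on $\chi_k$ form a space of dimension at most $K|Y|$. In this space let

$$
\mathcal N_i=\Bigl\{b:\sum_{k\in S_i}b_k\in V_i\Bigr\}.
$$

Each strict decrease of an intersection of subspaces lowers its dimension. Hence there is a set $X_0$ of at most $K|Y|$ rows with $\bigcap_{i\in X_0}\mathcal N_i=\bigcap_{i\in X}\mathcal N_i$.

Given $h$, choose a row $i\notin X_0$ with $h(i)=h$. Let $b$ be the column effects in a representation of $E_{it}$. All other rows of $E_{it}$ are zero, so $b\in\mathcal N_{i'}$ for every $i'\in X_0$. Hence $b\in\mathcal N_i$, and row $i$ of the representation shows that $d_{ht}\in V_i$.

Now let $b^0$ be the column effects in one fixed representation of $P$. Then $p_h\in\sum_{k\in S_i}b_k^0+V_i$. Therefore, the frame $(\chi_k,b_k^0)$ covers $F_h$, for every $h$.

(ii) For each $h$, take the rows $p_h+\sum_{t=1}^K\tau^td_{ht}$ for $\tau=0,1,\dots,K2^K$. In any exact fit, $K+1$ of these rows lie in the same flat $\Phi(S)$. An affine function that vanishes on $\Phi(S)$ thus gives a polynomial in $\tau$ of degree at most $K$ with $K+1$ roots. All its coefficients are zero, so the function vanishes on $F_h$. Hence $F_h\subseteq\Phi(S)$. □

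PROOF OF THEOREM 3.1. Each row of $A$ forms an additive layer by itself, so we may assume $K\le|X|$. Once the gene and condition sets of the layers are given, finding the effects amounts to solving a linear system. Hence the problem is in NP.

Given a tripartite formula of size $N$, put $w=\max\{2,\lceil N^{1/3}\rceil\}$. Lemmas 3.1 and 3.2 give

$$
K=24w+5=O(N^{1/3})
$$

and $O(K^3)$ flats, with entries of absolute value at most $2^w$. Lemma 3.3(i) gives an equivalent instance of Additive Plaid Fitting with binary length $K^{O(1)}$, in polynomial time. This proves NP-hardness. Lemma 3.3(ii) gives one with unary length $2^{O(K^2)}$, in time $2^{O(K^2)}$. In either setting, running time $2^{o(K^3)}L^{O(1)}$ would decide the formula in time $2^{o(N)}$, contrary to Lemma 2.1. □

REMARKS. In the fit constructed from a satisfying assignment, layer $0$ contains all genes and all conditions. The lower bound therefore remains valid if one additive layer is required to be a background layer. It also applies to finding a $K$-layer model whose squared error is within any multiplicative factor of the optimum, since such a model is exact whenever an exact fit exists.

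**3.3. A Matching Algorithm.** For the algorithm it is convenient to group the parameters by genes and conditions. Let the *patterns* $u_i,v_j\in\{0,1\}^K$ record the layers containing row $i$ and column $j$. An exact additive fit is a solution of

$$
a_{ij}=\alpha_i\cdot v_j+u_i\cdot\beta_j \tag{4}
$$

for all $i,j$, where $\alpha_i\in\mathbb R^K$ is supported on $u_i$ and $\beta_j\in\mathbb R^K$ is supported on $v_j$.

Suppose patterns have been chosen for a set $I$ of rows. A pattern $u$ is *dependent* for row $i$ if

$$
(A_i,u)\in\operatorname{span}\{(A_{i'},u_{i'}):i'\in I\}.
$$

Dependent patterns for columns are defined symmetrically, with respect to a set $J$ of columns.

**LEMMA 3.4.** *Suppose every row $i$ and column $j$ has been given a pattern that is dependent with respect to $I$ or $J$, respectively, and a vector $\alpha_i$ or $\beta_j$ in $\mathbb R^K$. If (4) holds whenever $i\in I$ or $j\in J$, then it holds everywhere.*

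PROOF. Fix $i$ and write $(A_i,u_i)=\sum_{i'\in I}c_{i'}(A_{i'},u_{i'})$. Put $\bar\alpha=\sum_{i'\in I}c_{i'}\alpha_{i'}$. The equations for the rows in $I$ give $a_{ij}=\bar\alpha\cdot v_j+u_i\cdot\beta_j$ for all $j$. Hence $(\alpha_i-\bar\alpha)\cdot v_j=0$ for $j\in J$. These $v_j$ span all the column patterns, so the same equality holds for every $j$. □

**THEOREM 3.2.** *Additive Plaid Fitting can be solved, and an exact fit found when one exists, in time $2^{O(K^3)}L^{O(1)}$.*

PROOF. We use a search tree. A node consists of disjoint row sets $I,I'$, disjoint column sets $J,J'$, and patterns for the members of these sets. All four sets are empty at the root. Dependence always refers to $I$ and $J$. The unknowns at a node are

$$
\theta=\bigl((\alpha_i)_{i\in I},(\beta_j)_{j\in J}\bigr)\in\mathbb R^{K(|I|+|J|)}.
$$

We say that $\theta$ *accommodates* row $i$ with pattern $u$ if some $\alpha$ supported on $u$ satisfies $a_{ij}=\alpha\cdot v_j+u\cdot\beta_j$ for all $j\in J$. The definition for columns is symmetric.

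Let $\Theta$ be the set of all $\theta$ that obey the support conditions, satisfy (4) on $I\times J$, and accommodate the members of $I'$ and $J'$ with their chosen patterns. It is a projection of the solution set of a linear system, so it is empty or a flat. Gaussian elimination finds a rational point in it, if there is one, in time polynomial in $K$ and $L$.

A node is processed as follows.

1. If $|I|>3K$, $|J|>3K$ or $\Theta=\emptyset$, abandon the node. Otherwise choose $\theta\in\Theta$ as above.
2. Call a row outside $I$, or a column outside $J$, *good* if $\theta$ accommodates it with some dependent pattern. If all are good, output the resulting patterns and effects, and stop.
3. Otherwise choose a row or column that is not good, say row $i$. Create one child for each pattern $u\in\{0,1\}^K$. In that child set $u_i=u$. Add $i$ to $I'$ if $u$ is dependent for $i$, and to $I$ otherwise. Columns are treated symmetrically.

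A dependent pattern stays dependent when $I$ or $J$ grows. Hence the members of $I'$ and $J'$ are good, and Step 3 never selects them again. Any output is an exact fit by Lemma 3.4. If the search ends without an output, the algorithm answers no.

We next bound the depth. When $I$ or $J$ grows, $K$ unknowns are added and the old conditions remain in force. The new solution set is contained in $\Theta\times\mathbb R^K$, so its codimension does not decrease. When $I'$ or $J'$ grows, the new solution set is contained in $\Theta\setminus\{\theta\}$, because the selected row or column was not good. It is therefore empty or has larger codimension.

At a node that is not abandoned, $|I|+|J|\le6K$ and the codimension is at most $6K^2$. Such a node has depth at most $6K+6K^2$. The tree consequently has $2^{O(K^3)}$ nodes, each processed in time $2^K(K+L)^{O(1)}$.

Finally, suppose an exact fit exists, and follow the branch that uses its patterns. By (4), $A$ has rank at most $2K$. The vectors $(A_i,u_i)$ of this fit therefore span a space of dimension at most $3K$. Those with $i\in I$ are independent by construction, so $|I|\le3K$. Likewise $|J|\le3K$. The effects of the fit give a point of $\Theta$. Thus this branch is never abandoned, and the search produces an output. □

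**3.4. An Approximation Result.** The cubic exponent disappears if the number of layers may be doubled.

**THEOREM 3.3.** *If $A$ is a sum of $K$ additive layers, then a representation of $A$ as a sum of $2K$ additive layers can be found in time $2^{O(K^2)}L^{O(1)}$.*

PROOF. Run the preceding algorithm with all support conditions removed. If $(A_i,u)=\sum_{i'\in I}c_{i'}(A_{i'},u_{i'})$, then every $\theta\in\Theta$ accommodates row $i$ with pattern $u$, using $\alpha=\sum c_{i'}\alpha_{i'}$. The same is true for columns. Hence a row or column that is not good has no dependent pattern, and every child enlarges $I$ or $J$. The depth is now at most $6K+1$.

As before, the search outputs a solution of (4), although the support conditions may fail. For each $k$, the matrix $(\alpha_{ik}v_{jk})_{i,j}$ is a row-effect layer containing all rows, and $(u_{ik}\beta_{jk})_{i,j}$ is a column-effect layer containing all columns. These $2K$ layers sum to $A$. □

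## 4. The Three Simpler Fitting Problems

**4.1. The Quadratic Lower Bound**

**THEOREM 4.1.** *Under ETH, none of Non-Negative Constant, Constant and Row-Effect Plaid Fitting can be solved in time $2^{o(K^2)}L^{O(1)}$, even for matrices with one row. The same holds for Column-Effect Plaid Fitting on matrices with one column.*

A list of vectors *generates* a set $\mathcal T$ if every member of $\mathcal T$ is the sum of a sublist. We first prove a statement about vectors. It uses the elementary fact that an $r$-dimensional subspace contains at most $2^r$ vectors with entries in $\{0,1\}$. Slawski et al. [8] used this fact to compute factorizations with binary components. We use its equality case.

**LEMMA 4.1.** *Given a tripartite formula of size at most $w^2$, put $K=12w+2$. One can construct in time $2^{O(w)}$ a set $\mathcal T$ of non-negative integer vectors of dimension $6w+1$, with entries $O(w)$, such that:*

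(i) *if the formula is satisfiable, then $\mathcal T$ is generated by $K$ non-zero vectors with entries in $\{0,1,2,4\}$;*

(ii) *if $\mathcal T$ is generated by $K$ real vectors, then the formula is satisfiable.*

PROOF. After adding unused variables, name the variables of part $p$ as $x(p,l,s)$, where $l,s\in[w]$. Denote the unit vectors of $\mathbb R^{6w+1}$ by $f_{pl}$, $e_{ps}$ and $z$, where $p\in[3]$ and $l,s\in[w]$. Put $\bar e_p=\sum_se_{ps}$.

Consider the $r=9w+2$ *auxiliary vectors*

$$
e_{ps},\quad 2e_{ps}+z,\quad 4e_{ps}\qquad(p\in[3],\ s\in[w]),\qquad z,\quad 2z.
$$

Let $\Sigma$ be the set of their subset sums, and let $h$ be their total. A vector $\sum n_{ps}e_{ps}+nz$ is in $\Sigma$ exactly when all $n_{ps}\in\{0,\dots,7\}$ and

$$
n-\bigl|\{(p,s):n_{ps}\in\{2,3,6,7\}\}\bigr|\in\{0,1,2,3\}. \tag{5}
$$

Its representation is unique, so $|\Sigma|=2^r$. Every member of $\Sigma$ lies coordinatewise between $0$ and $h$. The set $\mathcal T$ consists of:

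(a) all members of $\Sigma$;

(b) the vectors $f_{pl}+\bar e_p$ and $f_{pl}+h$, for all $p,l$;

(c) for each clause, the vector $4z+\sum(f_{pl}+\bar e_p+\eta e_{ps})$. The sum is over the literals of the clause, $x(p,l,s)$ is the variable of the literal, and $\eta$ is $3$ for a positive literal and $1$ for a negative one.

For a truth assignment $x$, put $y_{pl}=\sum_sx(p,l,s)e_{ps}$.

**FACT.** *Subtract from a clause vector the vector $f_{pl}+y_{pl}$ for each of its literals. The remainder is in $\Sigma$ if and only if $x$ satisfies the clause.*

PROOF. The $f$-coordinates of the remainder are zero. The coordinate $e_{ps}$ belonging to a positive literal is $3$ if the literal is true and $4$ otherwise. For a negative literal, it is $2$ if the literal is true and $1$ otherwise. All other $e$-coordinates are $0$ or $1$. Thus the cardinality in (5) is the number of true literals, which is at most three. Since $n=4$, (5) holds exactly when this number is positive. □

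For (i), take the auxiliary vectors together with the $3w$ vectors $f_{pl}+y_{pl}$ of a satisfying assignment. They generate (a). They generate (b) because $\bar e_p-y_{pl}$ and $h-y_{pl}$ are in $\Sigma$, and (c) by the fact.

For (ii), let the generators be the columns of a matrix $G$, and let $\pi$ be the projection onto the $f$-coordinates. By (b), $\pi G$ has rank $3w$. Its kernel $\mathcal N\subseteq\mathbb R^K$ therefore has dimension $r$. Choose a set $P\subseteq[K]$ of $r$ coordinates such that restriction to $P$ is an isomorphism from $\mathcal N$ to $\mathbb R^P$.

Restriction maps $\mathcal N\cap\{0,1\}^K$ injectively into $\{0,1\}^P$. The representations of the vectors in (a) already give $2^r$ distinct members of $\mathcal N\cap\{0,1\}^K$. Hence this injection is a bijection, and

$$
G\bigl(\mathcal N\cap\{0,1\}^K\bigr)=\Sigma.
$$

For $\xi\in\mathbb R^K$, let $\Pi\xi$ be the member of $\mathcal N$ that agrees with $\xi$ on $P$. The map $\Pi$ is linear. By the bijection, $G\Pi\xi\in\Sigma$ for every $\xi\in\{0,1\}^K$. The map $G-G\Pi$ vanishes on $\mathcal N=\ker(\pi G)$, so it equals $\psi\pi G$ for some linear map $\psi$. Writing $t\in\mathcal T$ as $G\xi$ with $\xi\in\{0,1\}^K$, we obtain

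$$
t-\psi(\pi t)=G\Pi\xi\in\Sigma. \tag{6}
$$

Define $y_{pl}=\psi(f_{pl})-f_{pl}$. Applying (6) to (b) gives $\bar e_p-y_{pl}\in\Sigma$ and $h-y_{pl}\in\Sigma$. Thus $y_{pl}$ is an integer vector with $0\le y_{pl}\le\bar e_p$, and the $y_{pl}$ encode a truth assignment. By (6) applied to (c), and the fact, this assignment satisfies every clause. □

PROOF OF THEOREM 4.1. Given a tripartite formula of size $N$, apply Lemma 4.1 with $w=\lceil\sqrt N\rceil$. Let $C\ge4$ be the largest entry in $\mathcal T$, and put $B=(K+1)!\,C+1$. Number the coordinates $0,\dots,6w$ and define $a(t)=\sum_qB^qt_q$. Let $A$ be the one-row matrix $(a(t))_{t\in\mathcal T}$.

If the formula is satisfiable, the generators $g_k$ in Lemma 4.1(i) give an exact fit by $K$ constant layers with positive integer values $a(g_k)$. Layer $k$ contains the columns whose representations use $g_k$.

Conversely, a fit by $K$ constant or row-effect layers places the row of $A$ in the span of $K$ vectors $\chi_k\in\{0,1\}^{\mathcal T}$. By Lemma 2.2, each vector $(t_q)_{t\in\mathcal T}$ lies in this span as well. Write it as $\sum_kg_{qk}\chi_k$. Then the real vectors $g_k=(g_{qk})_q$ generate $\mathcal T$, so the formula is satisfiable.

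Here $K=O(\sqrt N)$, and both $L$ and the construction time are $2^{O(\sqrt N)}$. The bounds follow from Lemma 2.1. Transposing $A$ gives the statement for column effects. □

The $k$-Flow Decomposition problem asks whether an integer flow from a source to a sink in an acyclic directed graph is a sum of at most $k$ source-to-sink paths with positive integer weights. It is solvable in time $2^{O(k^2)}$ times a polynomial in the input length [6].

**COROLLARY 4.1.** *Under ETH, $k$-Flow Decomposition cannot be solved in time $2^{o(k^2)}$ times a polynomial in the input length.*

PROOF. Let $a_1,\dots,a_n$ be the entries of the row constructed above, and put $F=(K+2)B^{6w+1}$. Form a chain of $n$ pairs of parallel arcs, with flows $a_j$ and $F-a_j$ on the $j$th pair. The arcs may be subdivided to make the graph simple. Let $k=K+1$.

If the formula is satisfiable, route a path of weight $a(g_m)$, for each $m\in[K]$, through the arcs $a_j$ whose representations use $g_m$, and through the other arc of every remaining pair. Since $a(g_m)<B^{6w+1}$, what is left is one path of positive weight.

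Conversely, in a decomposition into at most $K+1$ paths, the heaviest path has weight greater than every $a_j$. The other weights therefore generate all the $a_j$, and the formula is satisfiable. □

**4.2. Matching Algorithms.** For completeness, we give the adaptation of basis guessing [2], [4] that matches Theorem 4.1.

**THEOREM 4.2.** *Non-Negative Constant, Constant, Row-Effect and Column-Effect Plaid Fitting can each be solved in time $2^{O(K^2)}L^{O(1)}$.*

PROOF. A fit by constant layers is a solution of $a_{ij}=\sum_kc_ku_{ik}v_{jk}$. In such a fit, $A_i$ is a linear function of $u_i$, and $A^j$ is a linear function of $v_j$. Delete repeated rows and columns, which does not change the answer. Reject if more than $2^K$ rows or more than $2^K$ columns remain.

Enumerate all sets $I$ and $J$ of at most $K$ rows and at most $K$ columns, together with their patterns. There are $2^{O(K^2)}$ choices. Accept a choice if every other row and column has a dependent pattern, and the equations on $I\times J$ have a solution $c$. When $c\ge0$ is required, the last test is a linear program.

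If a fit exists, rows and columns whose patterns form bases of the two pattern spaces give an accepted choice. Conversely, the error $a_{ij}-\sum_kc_ku_{ik}v_{jk}$ is linear in $(A_i,u_i)$ for fixed $j$, and linear in $(A^j,v_j)$ for fixed $i$. For an accepted choice it vanishes on $I\times J$, hence on $X\times J$, and hence everywhere.

A row-effect layer can be extended to all rows by giving the new rows effect zero. The equations are then $a_{ij}=\alpha_i\cdot v_j$. Apply the same procedure to the columns only, and solve for the $\alpha_i$ on $X\times J$. Linearity in $(A^j,v_j)$ again proves correctness. Column effects are handled by transposition. □

## 5. Conclusion

Under ETH, the optimal dependence on $K$ for exact plaid fitting is $2^{\Theta(K^2)}$ for constant, row-effect and column-effect layers, and $2^{\Theta(K^3)}$ for additive layers. Thus the hardness theorem of [9] can be strengthened to a quadratic exponent and no further, while the full model of [7] needs a cubic one.

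Two questions remain. First, an exact fit with $2K$ additive layers can be found with a quadratic exponent, and we do not know whether this is possible with $(2-\delta)K$ layers for some fixed $\delta>0$. Second, although the cubic lower bound holds for unary input, our matrices have entries that grow with $K$. It would be interesting to know the correct exponent when the entries come from a fixed finite set.
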